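\documentclass[12pt]{amsart}
\usepackage[text={500pt,650pt},centering]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=magenta]{hyperref}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\RS}{\mathrm{RS}}
\newcommand{\bs}{\boldsymbol{\sigma}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

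\begin{document}

\title[A replica symmetric formula for arbitrary data sets]{A replica symmetric formula for arbitrary data sets\\ in optimal Bayesian inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study optimal Bayesian inference of a signal over a finite alphabet from several data sets. Each data set comes from an arbitrary channel, and the channels read the signal in independent random orders; for models that are symmetric among spins the ordering is immaterial. We prove that if the free energy of each data set concentrates, then the entropy of the joint problem is the maximum of a Bethe functional over the fixed points of the extrinsic information maps of the data sets. No graphical, Gaussian or linear structure and no convexity is assumed, and the prior need not be a product. Without any concentration assumption, the same formula holds with random arguments. For generic side information, the maximisers identify the limits of all multioverlaps.
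\end{abstract}
\maketitle

\section{Introduction}

Replica symmetric formulas reduce the mutual information of a high-dimensional inference problem to a variational problem about one spin. They have been proved for one class of models at a time. For dense models, such as spiked tensors and generalised linear models, the order parameter is finite-dimensional and the theory is well developed \cite{LM,BM,BKMMZ,CMX}. For sparse random factor graphs the order parameter is a probability law, and the formula was proved under a convexity condition in \cite{CKPZ,CHLMPP}. Without that condition, the symmetric two-community block model was solved through uniqueness of the fixed point \cite{YP}. For unequal communities, Dominguez and Mourrat obtained one bound \cite{DM1}, and showed that the limit, if it exists, is the value of the functional at some fixed point \cite{DM2}. One obstacle is that the concavity used for Gaussian channels fails for general ones \cite{KM}.

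Replica symmetry itself holds far more generally than any of these formulas. Barbier and Panchenko \cite{BP} took a product prior and \emph{any} likelihood that is symmetric among spins and whose free energy concentrates. They showed that a small perturbation makes all multioverlaps concentrate. Seen from finitely many spins, every such problem therefore looks like a family of independent scalar channels. They proposed this as a route to replica symmetric formulas, which raises the question of whether there is a formula as general as their theorem. A single unspecified likelihood cannot be solved, but one can ask for the law by which such likelihoods combine.

We find this law. Suppose for instance that $Y_1$ and $Y_2$ are conditionally independent data about an i.i.d.\ signal of length $N$, that the second model is symmetric among spins, and that both free energies concentrate. Let $Z^U$ and $Z^V$ be observations of each spin through scalar channels $U$ and $V$. Then
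\begin{equation}\label{intro}
I(Y_1;Y_2)=\max_{(U,V)}\big\{I(Y_1;Z^V)+I(Z^U;Y_2)-I(Z^U;Z^V)\big\}+o(N)\,.
\end{equation}
The maximum is over pairs such that $U$ is the scalar channel that describes the first problem under side information $V$, and conversely. The general result covers any number of data sets, non-product priors, and free energies that do not concentrate. One data set may be a dense tensor, another may live on a lattice, and a third may be the output of an encoder. The formula for regular factor graphs, with no convexity condition, is the case where each data set splits into bounded blocks. The alphabet is finite throughout, and we obtain no rate of convergence.

Describing a component by its response to scalar channels is the idea behind the EXIT charts of coding theory \cite{tB,MMRU}; see \cite{Mturbo} for the replica analysis of turbo codes. The work closest in spirit to \eqref{intro} is that of Reeves \cite{Reeves}. He proposed an addition rule, related to free probability, for networks linked by orthogonally invariant matrices, and proved it for Gaussian networks. Here permutations replace rotations, so that all scalar channels are needed and not only the Gaussian ones.

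Several ingredients of the proof have earlier sources. Trading edges for scalar observations is the interpolation of \cite{FLT,Mtight}. Adapting the path to the system is due to \cite{BM}, and a secant choice of velocity, which we also use, appears for spin glasses in \cite{CCM}. The Hamilton--Jacobi viewpoint is that of \cite{CMX,DM1}, and pinning is from \cite{Mpin,CKPZ}. For binary symmetric channels, the positivity in Lemma~\ref{channels}(i) and the monotonicity of a potential under density evolution are in \cite{KYMP}. Our main new tool is an exchange lemma that propagates Blackwell's order along the interpolation (Lemma~\ref{exchange}). It takes the place of the cavity method, which is unavailable because one cannot add a spin to an unspecified likelihood.

\section{Setting and main results}

\subsection{Inference from several data sets: base model}
Fix a set $\Sigma$ with $q<\infty$ elements, a probability vector $p$ on $\Sigma$ with positive entries, and $k\ge1$. The \emph{type} of a configuration is the empirical distribution of its spins. The signal $\sigma^*\in\Sigma^N$ may have any law such that
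\begin{equation}\label{prior}
\E\,\mathrm{type}(\sigma^*)=p\qquad\text{and}\qquad \mathrm{type}(\sigma^*)\to p\ \text{ in probability as }N\to\infty\,.
\end{equation}
Any stationary ergodic process with marginal $p$ qualifies. Let $\pi_1$ be the identity, and let $\pi_2,\dots,\pi_k$ be uniform permutations of $\{1,\dots,N\}$, independent of each other and of $\sigma^*$. The data sets are drawn conditionally independently as
\begin{equation}\label{model}
Y_j\sim P_j^N(\,\cdot\mid\sigma^{(j)})\,,\qquad \sigma^{(j)}_i:=\sigma^*_{\pi_j(i)}\,,
\end{equation}
where the $P_j^N$ are arbitrary kernels into standard Borel spaces. Random graphs or design matrices are counted as part of $Y_j$. If permuting the input of $P^N_j$ amounts to relabelling its output, then $\pi_j$ can be omitted.

The statistician knows all these laws and observes $\cY=(Y_j,\pi_j)_{j\le k}$. We write $\PP(\sigma\mid\cdot)$ for the posterior probability of the true value of $\sigma$, and study
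\[
\iota_N^*:=-\frac1N\ln\PP(\sigma^*\mid\cY)\,,\qquad \E\,\iota_N^*=\frac1NH(\sigma^*\mid\cY)\,.
\]
Thus $N\iota_N^*$ is the log-partition function minus the log-weight of the signal.

\subsection{Scalar channels and the replica symmetric functional}
Let $\cP$ be the simplex of probability vectors on $\Sigma$. A channel with one input spin of law $p$ is described by the law of the posterior that it produces. We therefore let $\cW$ be the set of probability measures on $\cP$ with barycentre $p$, which is compact in the weak topology. On input $a$, the channel $V\in\cW$ outputs $m\in\cP$ with law $\frac{m(a)}{p(a)}V(dm)$.

The channel $\bot:=\delta_p$ reveals nothing, and $\top:=\sum_ap(a)\delta_{\delta_a}$ reveals the spin. Observing a spin independently through $U$ and $V$ gives a channel $U\otimes V$. The entropy of the spin given the output of $V$ is $S(V):=\int H(m)V(dm)$.

An \emph{experiment} is a random pair $A=(\sigma,Y)$, where $\sigma\in\Sigma^n$ for some $n$ and $\E\,\mathrm{type}(\sigma)=p$. Let $Z^V=(Z_i^V)_{i\le n}$ be independent observations of its spins through $V$, and put
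\[
\iota_A(V):=-\frac1n\ln\PP(\sigma\mid Y,Z^V)\,,\qquad h_A(V):=\E\,\iota_A(V)\,.
\]
We call $h_A$ the \emph{transform} of $A$. Its \emph{extrinsic map} $\cE_A:\cW\to\cW$ is
\[
\cE_A(V):=\frac1n\sum_{i\le n}\mathrm{Law}\Big(\PP\big(\sigma_i\in\cdot\mid Y,(Z^V_l)_{l\ne i}\big)\Big)\,.
\]
For $U=(U_1,\dots,U_k)\in\cW^k$ set
\[
\Lambda(U):=S(U_1\otimes\dots\otimes U_k)\,,\qquad \Gamma_j(U):=\bigotimes_{l\neq j}U_l\,,
\]
an empty product being $\bot$. The replica symmetric value of $k$ experiments, of any sizes, is
\begin{equation}\label{RS}
\RS(A_1,\dots,A_k):=\max\Big\{\sum_{j\le k}h_{A_j}(\Gamma_j(U))-(k-1)\Lambda(U)\ :\ U_j=\cE_{A_j}(\Gamma_j(U))\text{ for all }j\Big\}\,.
\end{equation}
We will see that fixed points exist and that the maximum is attained.

\subsection{Main results}
Let $A_j^N:=(\sigma^{(j)},Y_j)$ be the $j$th data set taken alone. The free energy concentration assumed in \cite{BP} has the following analogue:
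\begin{equation}\label{SA}
\E\big|\iota_{A_j^N}(V)-h_{A_j^N}(V)\big|\to0\qquad\text{for all }V\in\cW\text{ and }j\le k\,.
\end{equation}
This concerns each data set separately. By Corollary~\ref{equi}, it suffices to check it on a dense set of $V$.

\begin{theorem}[Replica symmetric formula]\label{main}
Under \eqref{prior}, \eqref{model} and \eqref{SA},
\[
\lim_{N\to\infty}\E\big|\iota_N^*-\RS(A_1^N,\dots,A_k^N)\big|=0\,.
\]
\end{theorem}

For an i.i.d.\ prior and $k=2$, the chain rule turns this into \eqref{intro}. The fixed points may depend very irregularly on the experiments, but the maximum does not.

\begin{theorem}[Stability]\label{stab}
For any experiments $A_1,\dots,A_k$ and $A'_1,\dots,A'_k$,
\[
|\RS(A_1,\dots,A_k)-\RS(A'_1,\dots,A'_k)|\le\sum_{j\le k}\|h_{A_j}-h_{A_j'}\|_\infty\,.
\]
\end{theorem}

Let $\cT$ be the closure in $C(\cW)$ of the set of all transforms. It is compact by Lemma~\ref{grad}. Theorem~\ref{stab} extends $\RS$ to a Lipschitz function on $\cT^k$. In particular, the entropy in Theorem~\ref{main} converges whenever the $k$ transforms do. The extension also allows us to remove \eqref{SA}.

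\begin{theorem}[Arbitrary data sets]\label{general}
Assume only \eqref{prior} and \eqref{model}. There are random elements $\mathbf h_j^N$ of $\cT$, each a function of $(\sigma^{(j)},Y_j)$, such that
\begin{equation}\label{randomh}
\E\big|\iota_{A_j^N}(V)-\mathbf h_j^N(V)\big|\to0\qquad\text{for all }V\in\cW\text{ and }j\le k\,.
\end{equation}
For any such choice, $\E|\iota_N^*-\RS(\mathbf h_1^N,\dots,\mathbf h^N_k)|\to0$.
\end{theorem}

In \cite{BP}, the law $\zeta$ that describes the limiting spins is not identified and may depend on a subsequence. For generic side information it can now be computed. Fix $W_*\in\cW$ with full support in $\cP$, such that $W_*\ge c_*\top$ as measures for some $c_*>0$. Suppose that every spin is also observed through
\[
W_\lambda:=(1-\lambda)\bot+\lambda W_*\,,
\]
and let $\la\,\cdot\,\ra_\lambda$ be the average over independent replicas $\sigma^1,\sigma^2,\dots$ from the resulting posterior. Let $A_W$ be the experiment consisting of one spin observed through $W$.

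\begin{theorem}[Limits of the multioverlaps]\label{multi}
In the setting of Theorem~\ref{main}, suppose that each $h_{A_j^N}$ converges pointwise. For all but countably many $\lambda\in(0,1)$ there is $\zeta_\lambda\in\cW$ with the following properties. Any maximisers $(U^N_1,\dots,U_k^N,W_\lambda)$ in $\RS(A_1^N,\dots,A_k^N,A_{W_\lambda})$ satisfy
\[
U_1^N\otimes\dots\otimes U_k^N\otimes W_\lambda\to\zeta_\lambda\,,
\]
and for all $n\geq1$ and $\psi_1,\dots,\psi_n:\Sigma\to\R$,
\[
\E\Big\la\Big(\frac1N\sum_{i\le N}\prod_{l\le n}\psi_l(\sigma_i^l)-\int\prod_{l\le n}\Big(\sum_am(a)\psi_l(a)\Big)\zeta_\lambda(dm)\Big)^2\Big\ra_\lambda\to0\,.
\]
\end{theorem}

\subsection{Examples}
In these examples the prior is i.i.d.

\subsubsection*{Sparse factor graphs}
Let $Y_j$ consist of independent outputs of a fixed channel on $\Sigma^d$, applied to $N/d$ disjoint blocks. Then $\cY$ is a planted factor graph with variable degree $k$, and \eqref{SA} is the law of large numbers. The transform and the extrinsic map are those of one block. So the limiting entropy is the largest value of the Bethe functional at a fixed point of density evolution. This holds for every channel, including those with hard constraints.

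\subsubsection*{Turbo codes}
Let the spins be uniform bits. Let $Y_j$ be the result of sending $G_j\sigma^{(j)}$ through a binary symmetric or Gaussian channel of fixed positive noise level, where $G_j$ is any binary matrix with $O(N)$ rows. Then
\[
N\iota_{A_j^N}(V)=\ln\sum_{x\in\mathbb F_2^N}\exp\Big(-\sum_{i:\,x_i=1}L_i-\sum_{b:\,(G_jx)_b=1}L_b'\Big)\,,
\]
where $L_i$ and $L'_b$ are the independent log-likelihood ratios of the true bits against the flipped ones. If $V$ is finitely supported in the interior of $\cP$, they have finite variance, and the Efron--Stein inequality gives \eqref{SA}.

\subsubsection*{Mixed data}
Let $Y_1$ consist of noisy observations of the pairs of neighbours in any graph of bounded degree, such as a box in $\mathbb Z^3$, with finite outputs and likelihoods bounded below. Bounded differences give \eqref{SA}. Let $Y_2$ be a spiked tensor with Gaussian noise, for which \eqref{SA} is standard and $\pi_2$ can be omitted. Although the first model is not of mean-field type, Theorem~\ref{main} determines the joint entropy from the two separate transforms.

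\subsubsection*{A random transform}
Take uniform bits. Let $Y_1$ reveal the whole signal with probability $1/2$ and nothing otherwise, and let $Y_2$ give the parities of $N/2$ disjoint pairs. Then $\E\iota_N^*=\frac14\ln2$, whereas $\RS(A_1^N,A_2^N)=\frac18\ln 2$. So the random transforms in Theorem~\ref{general} cannot be replaced by their means.

\subsection{Outline of the paper}
In Section~\ref{sec:interp} we interpolate between $k$ separate problems and the joint one. We prove a form of strong replica symmetry along the interpolation, and deduce that every limit of the entropy solves a Hamilton--Jacobi equation. In Section~\ref{sec:eq} we solve this equation, using Blackwell's order in place of convexity, and prove Theorems~\ref{main}--\ref{general}. Section~\ref{sec:multi} proves Theorem~\ref{multi}. Two lemmas on scalar channels are proved in the Appendix.

\section{The interpolating model: strong replica symmetry and the limit equation}\label{sec:interp}

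\subsection{Basic tools}\label{sec:tools}
For signed measures on $\cP$, write $\alpha\preceq\beta$ if $\int\psi\,d\alpha\le\int\psi\,d\beta$ for all continuous convex $\psi$. By Blackwell's theorem \cite{Bl}, two channels satisfy $V\preceq V'$ exactly when the output of $V$ can be simulated from that of $V'$.

We use the following standard facts without comment. The order is closed. Monotone sequences in $\cW$ converge, and so does a sequence squeezed between two sequences with the same limit. The function $S$ is strictly decreasing. The product $\otimes$ is continuous, increasing, and affine in each argument. Finally, any two channels satisfy
\[
-\ee\preceq V'-V\preceq\ee\,,\qquad\text{where}\quad\ee:=\top-\bot\,.
\]

With $\phi(u):=u\ln u$, define a continuous kernel on $\cP^2$ and a pairing by
\begin{equation}\label{kernel}
\kappa(m,m'):=H(m)+\phi\Big(\sum_a\frac{m(a)m'(a)}{p(a)}\Big)-\sum_am(a)\,\phi\Big(\frac{m'(a)}{p(a)}\Big)\,,\qquad\la\alpha,\beta\ra:=\iint\kappa\,d\alpha\,d\beta\,.
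\end{equation}
Then $\kappa(m,V):=\int\kappa(m,m')V(dm')$ is the entropy of a spin of law $m$ given its output through $V$. Hence on $\cW$ we have $\la U,V\ra=S(U\otimes V)$, and in particular $\la U,\bot\ra=S(U)$ and $\la U,\top\ra=0$. Let $\cL$ be the linear space of multiples of differences of two channels, and set
\[
\cL_+:=\{\alpha\in\cL:\alpha\succeq0\}\,,\qquad\cL^*:=\{\beta\in\cL:\kappa(\cdot,\beta)\text{ is convex}\}\,.
\]
By definition $\la\alpha,\beta\ra\ge0$ whenever $\alpha\succeq0$ and $\beta\in\cL^*$.

\begin{lemma}[Scalar channels]\label{channels}\leavevmode
\begin{enumerate}
\item[(i)] $\cL_+\subseteq\cL^*$. In particular, $\la\alpha,\beta\ra\ge0$ for $\alpha,\beta\in\cL_+$.
\item[(ii)] If $\alpha\in\cL$ and $\la\alpha,\beta\ra\ge0$ for all $\beta\in\cL^*$, then $\alpha\succeq0$. In particular, $U\in\cW$ is determined by the numbers $\la U,V-\bot\ra$ for $V$ in any dense set.
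\item[(iii)] If $V_n\to V$ in $\cW$ and $\gamma>0$, then $V_n\preceq V+\gamma\ee$ for large $n$.
\item[(iv)] Every $V\in\cW$ is a limit of finitely supported $V_n\succeq V$ with $V_n(\{p\})\ge V(\{p\})$.
\end{enumerate}
\end{lemma}

The next lemma is a form of the area theorem \cite{MMRU}. It does not need the mean type to be $p$. It also holds, with the same proof, when different groups of sites use different channels.

\begin{lemma}[The extrinsic map is the gradient]\label{grad}
The map $\cE_A$ is continuous and increasing, and
\[
h_A(V')-h_A(V)=\int_0^1\big\la\cE_A(V+u(V'-V)),V'-V\big\ra\,du\,.
\]
In particular the transforms are equicontinuous, and if $V\preceq V'$ or $V'\preceq V$ then
\begin{equation}\label{tangent}
h_A(V')\ge h_A(V)+\la\cE_A(V),V'-V\ra\,.
\end{equation}
\end{lemma}

We need two elementary facts about posteriors. First, for any data $D$ and $D'$,
\begin{equation}\label{L1}
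\E\big|\ln\PP(\sigma\mid D,D')-\ln\PP(\sigma\mid D)\big|\le I(\sigma;D'\mid D)+2\,.
\end{equation}
Indeed, the difference $\xi$ has mean $I(\sigma;D'\mid D)$, and $\E\xi_-\le\E e^{-\xi}\le1$. Second, for $\sigma\in\Sigma^n$ the variable $-\ln\PP(\sigma\mid D)$ exceeds $n\ln q+u$ with probability at most $e^{-u}$. So all the variables denoted by $\iota$ are uniformly integrable.

We will also \emph{correct types}. Suppose that $\mathrm{type}(\sigma)\to p$ in probability, and let $T_N$ be the type of an independent sample from $p^{\otimes N}$. Overwrite as few spins as possible to reach the type $T_N$, and append to the data the list of the changed positions with their old and new values. This list has entropy $o(N)$. By \eqref{L1}, the operation changes each $\iota(V)$ by $o(1)$ in $L^1$. It makes the mean type exactly $p$, and it can be used to give several configurations a common type.

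\subsection{Interpolating model}
A \emph{system} is a random pair $\omega=(\bs,Y)$, where $\bs=(\sigma^{(1)},\dots,\sigma^{(k)})$ consists of $k$ configurations in $\Sigma^N$ with a common type. We call these configurations the copies. We consider sequences of systems whose type tends to $p$ in probability, and assume nothing else about their law.

An \emph{edge} is a $k$-tuple of sites, one in each copy, that carry the same spin. Given $\omega$, let $M$ be a uniform partition of all the sites into $N$ edges. The parameter spaces are
\[
X:=\big\{(t,\mu):t\in[0,1],\ \mu\in(1-t)\cW^k\big\}\,,\qquad X^\circ:=\big\{(t,\mu)\in X:\mu_j(\{p\})>0\text{ for all }j\big\}\,.
\]
For $x=(t,\mu)\in X$, the data $D_x$ consist of $\lfloor tN\rfloor$ uniformly chosen edges of $M$, and of an observation of each remaining site of copy $j$ through the channel $\mu_j/(1-t)$. A site whose output is $p$ is called \emph{free}. Put
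\[
\iota_N(x):=-\frac1N\ln\PP(\bs\mid Y,D_x)\,,\qquad f_N^\omega(x):=\E[\iota_N(x)\mid\omega]\,.
\]

For $k$-tuples of measures, the order is coordinatewise and pairings are summed over $j$. The symbols $\bot$, $\top$ and $\ee$ also denote constant tuples, and $x+\beta$ means $(t,\mu+\beta)$. For $U\in\cW^k$ define the linear form
\[
\ell_U(\tau,\beta):=\tau\Lambda(U)+\la U,\beta\ra\,.
\]

\begin{definition}\label{sol}
A \emph{solution} is a continuous function $f:X\to\R$ for which there is a Borel map $r:X^\circ\to\cW^k$ such that:
\begin{enumerate}
\item[(S1)] $r(t,\mu)$ is increasing in $\mu$, and $r(x+\eta\ee)\to r(x)$ as $\eta\downarrow0$;
\item[(S2)] $f(x')-f(x)=\int_0^1\ell_{r(x+u(x'-x))}(x'-x)\,du$ for all $x,x'\in X^\circ$.
\end{enumerate}
\end{definition}

Condition (S2) expresses the equation $\partial_tf=\Lambda(\nabla_\mu f)$. Fix a countable dense set $X_0\subseteq X$ that contains $(1,0)$ and a dense subset of $\{t=0\}$. The rest of this section proves the following.

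\begin{proposition}[Limit equation]\label{limit}
For any sequence of systems, every subsequential limit in law of $(f_N^\omega(x))_{x\in X_0}$ is almost surely the restriction of a solution $f$. If $k=1$, then moreover $f(0,\cdot)\in\cT$.
\end{proposition}

Below, $\eps(\cdot)$ denotes a bounded function that tends to $0$ at $0$ and may change from line to line.

\subsection{Concentration given the system}
Fix a finite set of marks. A \emph{decoration} is a set of disjoint edges together with a mark on each remaining site. Its \emph{counts} are the numbers of edges with each spin value, and the numbers of sites in each copy with each pair of spin and mark.

Let $G_{\bs}$ be the group of $k$-tuples of permutations that fix $\bs$. It acts transitively on the decorations with given counts. A random decoration $D$ is \emph{symmetric} if its law given $\omega$ is invariant under $G_{\bs}$. If its counts divided by $N$ converge in probability to constants, we call these its \emph{profile}. Write $\iota(D):=-N^{-1}\ln\PP(\bs\mid Y,D)$.

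\begin{lemma}\label{deco}
Let $D$ and $D'$ be symmetric decorations whose profiles differ by at most $\delta$ in every coordinate. Then
\[
\E\big|\iota(D)-\E[\iota(D)\mid\omega]\big|\to0\,,\qquad\limsup_{N\to\infty}\E\big|\E[\iota(D)\mid\omega]-\E[\iota(D')\mid\omega]\big|\le\eps(\delta)\,,
\]
where $\eps$ depends only on $k$, $q$ and the number of marks.
\end{lemma}

\begin{proof}
By \eqref{L1} we may include the type in $Y$. Let $\delta>0$. For each coordinate $c$ of the profile of $D$, prescribe the count $\lfloor(c-2\delta)_+N\rfloor$. Given $\omega$, let $D^-$ be uniform among the decorations that have these counts and leave the other sites blank. There are at most $C\delta N+C$ blank sites. If the type allows no such decoration, which has vanishing probability, let $D^-$ be entirely blank.

With probability tending to one, all counts of $D$ are at least the prescribed ones. On this event we obtain $D^-$ from $D$ by erasing uniformly chosen edges and marks; this has the right law by transitivity. The complementary event contributes $o(N)$ to any mutual information with $\bs$.

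On the good event, $D^-$ is determined by $D$ and the set of blank sites. Conversely, reveal $D^-$ and, for each blank site, its spin and either its mark in $D$ or the fact that it is matched in $D$. By invariance, the missing edges are then a uniform matching compatible with the revealed spins, so they carry no further information. Therefore
\[
I(\bs;D^-\mid Y,D)+I(\bs;D\mid Y,D^-)\le N\eps(\delta)+o(N)\,.
\]
By \eqref{L1}, $\E|\iota(D)-\iota(D^-)|\le\eps(\delta)+o(1)$. The same holds for $D'$ with the same law of $D^-$, which proves the second claim.

For the first claim $\delta$ is arbitrary, so it suffices to treat $D^-$. Condition on $Y$. Let $\nu$ be the conditional law of $\bs$, and let $\Omega$ be the set of all $k$-tuples of configurations of the given type. The possible values $d$ of $D^-$ lie in a single orbit of the group of all $k$-tuples of permutations. For $d$ in this orbit, let $C(d)\subseteq\Omega$ be the set of configurations for which $d$ is a decoration with the prescribed counts. Put $Z(d):=\nu(C(d))$. By transitivity on $\Omega$,
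\[
\PP(D^-=d\mid Y)\propto Z(d)\qquad\text{and}\qquad N\iota(D^-)=\ln Z(D^-)-\ln\nu(\bs)\,.
\]
For $b>0$, use the Hamming distance to define
\[
Z_b(d):=\sum_{\tau\in\Omega}\nu(\tau)e^{-b\,\mathrm{dist}(\tau,C(d))}\ge Z(d)\,.
\]
Again by transitivity, the uniform average of $Z$ over the orbit is $|C(d)|/|\Omega|$, and that of $Z_b$ is at most $(1+qe^{-b})^{kN}|C(d)|/|\Omega|$. Hence $\E[Z_b(D^-)/Z(D^-)]\le(1+qe^{-b})^{kN}$, and Jensen's inequality gives
\[
\E\big|\ln Z_b(D^-)-\ln Z(D^-)\big|\le kqe^{-b}N\,.
\]
Given $\omega$, the decoration $D^-$ is the image of a fixed one under a uniform element of $G_{\bs}$. A transposition changes $\ln Z_b$ by at most $2b$. The martingale bound for random permutations \cite{Ma} then shows that $\ln Z_b(D^-)$ has conditional variance $O(b^2N)$. Let $N\to\infty$ and then $b\to\infty$.
\end{proof}

\begin{corollary}\label{equi}
For every $x\in X$,
\[
\E|\iota_N(x)-f_N^\omega(x)|\to0\qquad\text{and}\qquad\lim_{x'\to x}\limsup_{N\to\infty}\E|f_N^\omega(x')-f_N^\omega(x)|=0\,.
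\]
\end{corollary}

\begin{proof}
Partition $\cP$ into finitely many cells of diameter at most $\eta$, whose boundaries are null for all $\mu_j$. Replace each output by its cell. By Lemma~\ref{grad}, the continuity of $\kappa$ and \eqref{L1}, this changes $\iota_N(x')$ by at most $\eps(\eta)+o(1)$ in $L^1$, for every $x'=(t',\mu')$. The result is a symmetric decoration. Its profile has coordinates $t'p(a)$ and $\int_{\rm cell}m(a)\mu_j'(dm)$, which are continuous at $x'=x$. Apply Lemma~\ref{deco} and let $\eta\to0$.
\end{proof}

\subsection{Strong replica symmetry}\label{sec:srs}
In this subsection and the next, we assume that there is a deterministic function $f$ such that
\begin{equation}\label{conc}
\iota_N(x)\to f(x)\ \text{ in }L^1\text{ for every }x\in X\,.
\end{equation}
By Corollary~\ref{equi}, $f$ is continuous.

For $x\in X^\circ$, let $\rho^N_j(x)$ be the law of the posterior of the spin at a uniform unmatched site of copy $j$, given all the data except the output at that site. Fix a free ultrafilter on the sizes $N$, and let $\rho(x)\in\cW^k$ be the limit of $\rho^N(x)$ along it. Apply Lemma~\ref{grad} conditionally on the revealed edges. It shows that $\rho$ is increasing in $\mu$ and that
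\begin{equation}\label{order}
\la\rho(x),\beta\ra\le f(x+\beta)-f(x)\le\la\rho(x+\beta),\beta\ra\qquad\text{for }\beta\in\cL_+^k\text{ and }x,x+\beta\in X^\circ\,.
\end{equation}

Let $m_i$ be the posterior of the spin at site $i$ given $(Y,D_x)$. Let $\alpha_j^N(x)$ be the empirical distribution of the $m_i$ over the free sites of copy $j$. Along the ultrafilter, $\alpha^N(x)$ converges in law to a random element $\alpha(x)$. It lies in $\cW^k$, because the type of the free spins tends to $p$. Its mean is $\rho(x)$, because an unmatched site is free with a probability that does not depend on its spin, and the proportion of free sites concentrates. Finally, put
\[
\theta(x,\delta):=\delta+\sum_{j\le k}\big[S(\rho_j(x))-S(\rho_j(x+2\delta\ee))\big]\,.
\]

We use two kinds of directions. The direction $\Delta^{j,V}$ adds $V-\bot$ to $\mu_j$. The direction $\Delta^{\rm edge}:=(1,-\bot)$ turns free sites into edges.

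\begin{lemma}[Increments]\label{incr}
Let $x\in X^\circ$ with $\mu_j(\{p\})\ge c$ for all $j$, and let $0<\delta<c\min_ap(a)/4$. Let $\Delta=\Delta^{j,V}$, or let $\Delta=\Delta^{\rm edge}$ and $\mu$ be finitely supported. Then
\[
\E\Big|\frac{f(x+\delta\Delta)-f(x)}{\delta}-\ell_{\alpha(x)}(\Delta)\Big|\le\eps(\theta(x,\delta))\,,
\]
where $\eps$ depends only on $c$, $k$ and $p$.
\end{lemma}

\begin{proof}
Limits in $N$ are taken along the ultrafilter, and $\theta=\theta(x,\delta)$.

\emph{Step 1: pinning.} Let $\Pi$ reveal each free spin of copy $j$ independently with probability $2\delta/\mu_j(\{p\})$. Then $(D_x,\Pi)$ is equivalent to $D_{x+2\delta\ee}$. Let $i_1,\dots,i_n$, with $n\le k+1$, be independent uniform free sites of $D_x$, taken in prescribed copies $j_1,\dots,j_n$. Consider the posterior of their spins given $(Y,D_x,\Pi)$. Its mean relative entropy with respect to $m_{i_1}\times\dots\times m_{i_n}$ is
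\[
\sum_{l\le n}\big[H(\bs_{i_l}\mid Y,D_x)-H(\bs_{i_l}\mid Y,D_x,\Pi,\bs_{i_1},\dots,\bs_{i_{l-1}})\big]\,,
\]
where we also condition on the indices. Adding boundedly many uniform sites to the pinned set changes its law by $o(1)$ in total variation. So the $l$th term tends to
\[
S(\rho_{j_l}(x))-\big(1-2\delta/\mu_{j_l}(\{p\})\big)S(\rho_{j_l}(x+2\delta\ee))\le C\theta\,.
\]
By Pinsker's inequality,
\begin{equation}\label{pin}
\E\big\|\PP\big((\bs_{i_1},\dots,\bs_{i_n})\in\cdot\mid Y,D_x,\Pi\big)-m_{i_1}\times\dots\times m_{i_n}\big\|_{\rm TV}\le C\sqrt\theta+o(1)\,.
\end{equation}
By convexity, \eqref{pin} still holds if $\Pi$ is dropped or is replaced by a randomised function of $(D_x,\Pi)$.

\emph{Step 2: adding observations.} We add to $D_x$ observations $O_1,\dots,O_{\lfloor\delta N\rfloor}$ at free sites not used before.
\begin{itemize}
\item For $\Delta^{j,V}$, an observation is a uniform such site of copy $j$, with its output through $V$.
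\item For $\Delta^{\rm edge}$, we draw $a\sim p$ and choose in each copy a uniform such site with spin $a$. The observation is the resulting edge, without the value $a$.
\end{itemize}
Define a reference law $Q$ as follows. In the first case it is the product of $V$ and the uniform law on the free sites of copy $j$. In the second case it is the uniform law on $k$-tuples of free sites.

With probability tending to one, each copy has at least $cp(a)N/2$ free sites with spin $a$, for every $a$. Otherwise we draw the $O_l$ from $Q$, or add nothing if $Q$ is undefined. By \eqref{L1}, this convention has no effect in the limit.

The value of $\iota$ for the enlarged data tends to $f(x+\delta\Delta)$ in $L^1$. In the first case, $D_{x+\delta\Delta}$ is equivalent to $D_x$ with a binomial number $\delta N+o(N)$ of added observations, and \eqref{L1} applies. In the second case, the order of the new edges is uninformative, and we obtain a symmetric decoration with the same profile as $D_{x+\delta\Delta}$. So Lemma~\ref{deco} applies.

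The $O_l$ can be simulated from $(D_x,\Pi)$ with an error $o(1)$ in total variation. It suffices to choose the sites among the pinned ones: there are about $2\delta p(a)N$ of these with spin $a$, and only about $\delta p(a)N$ are needed. Hence \eqref{pin} holds with $O_{<l}$ in place of $\Pi$, uniformly in $l$.

\emph{Step 3: the increment.} Given $(\omega,D_x,O_{<l})$, the observation $O_l$ has a density $L_l(\bs,\cdot)\le C$ with respect to $Q$. It satisfies $\E\int|L_l-L|\,dQ\le C\delta+o(1)$, where in the two cases
\[
L(\bs;i,m')=\frac{m'(\bs_i)}{p(\bs_i)}\,,\qquad L(\bs;i_1,\dots,i_k)=\sum_ap(a)^{1-k}\,\mathbf 1(\bs_{i_1}=\dots=\bs_{i_k}=a)\,.
\]
Let $\bar L_l$ be the mean of $L_l$ given $(Y,D_x,O_{<l})$. By Bayes' formula, $O_l$ changes $N\iota$ by
\[
\ln\bar L_l(O_l)-\ln L_l(\bs,O_l)\,.
\]
The first term has mean $\int\phi(\bar L_l)\,dQ$ given $(Y,D_x,O_{<l})$. The second has mean $\int\phi(L_l)\,dQ$ given $(\omega,D_x,O_{<l})$. Both have bounded second moments. We may thus replace them by these means, at the cost of two martingales of size $O(\sqrt N)$.

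Let $\hat L$ be the average of $L$ when the spins involved are independent with laws $m_i$. By Step 2, $\E\int|\bar L_l-\hat L|\,dQ\le C\sqrt\theta+o(1)$. Since $\phi$ is uniformly continuous on bounded intervals,
\[
\E\Big|\frac{f(x+\delta\Delta)-f(x)}{\delta}-\int\big[\phi(\hat L)-\phi(L)\big]dQ\Big|\le\eps(\theta)+o(1)\,.
\]
The integral is a continuous function of $\alpha^N(x)$ and of the types of the free spins. In the first case, its limit in law is $\la\alpha_j,V-\bot\ra$ by \eqref{kernel}. In the second case, $\int\phi(L)\,dQ\to(k-1)H(p)$. Also, $\int\phi(\hat L)\,dQ$ tends to the relative entropy between the joint law of the outputs of one spin through $\alpha_1,\dots,\alpha_k$ and the product of their laws. This equals $(k-1)H(p)-\sum_jS(\alpha_j)+\Lambda(\alpha)$. In both cases we obtain $\ell_{\alpha(x)}(\Delta)$.
\end{proof}

Call $x\in X^\circ$ \emph{regular} if $x-\eta\ee\in X$ for small $\eta>0$, and $\rho(x\pm\eta\ee)\to\rho(x)$ as $\eta\downarrow0$. For every $x\in X^\circ$, the point $x+\eta\ee$ is regular for all but countably many small $\eta>0$. Indeed, $\sum_jS(\rho_j(x+\eta\ee))$ is monotone in $\eta$.

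\begin{corollary}[Strong replica symmetry]\label{srs}
Let $x$ be regular, let $\beta\in\cL^k$, and suppose that $y_\delta:=x+\delta\beta\in X$ for small $\delta>0$. As $\delta\downarrow0$, we have $\theta(y_\delta,\delta)\to0$ and $\alpha(y_\delta)\to\rho(x)$ in probability. In particular, $\alpha(x)=\rho(x)$ almost surely.
\end{corollary}

\begin{proof}
The points $y_\delta$ and $y_\delta+2\delta\ee$ lie between $x-C\delta\ee$ and $x+C\delta\ee$. Hence $\theta(y_\delta,\delta)\to0$ and $\rho(y_\delta)\to\rho(x)$. By Lemma~\ref{incr}, each $\la\alpha_j(y_\delta),V-\bot\ra$ is within $o(1)$ in $L^1$ of a constant, and therefore of its mean $\la\rho_j(y_\delta),V-\bot\ra$. Conclude by compactness and Lemma~\ref{channels}(ii).
\end{proof}

\subsection{The limit equation}\label{sec:leq}
We show that under \eqref{conc} the function $f$ is a solution, with
\[
r(x):=\lim_{\eta\downarrow0}\rho(x+\eta\ee)\,.
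\]
Property (S1) follows from the monotonicity of $\rho$. The inequalities \eqref{order} pass to $r$, and give
\begin{equation}\label{onesided}
f(x+\delta(V-\bot))=f(x)+\delta\la r(x),V-\bot\ra+o(\delta)\qquad\text{for }V\in\cW^k\text{ as }\delta\downarrow0\,.
\end{equation}
Together with Lemma~\ref{channels}(ii), this shows that $r$ is Borel.

For (S2), first let $x,x'\in X^\circ$ be finitely supported, with $\tau:=t'-t\ge0$. Write
\[
x'-x=\tau\Delta^{\rm edge}+(0,\beta)\,,\qquad\beta=(\mu'+t'\bot)-(\mu+t\bot)\preceq\ee\,.
\]
Let $z=x+u(x'-x)+\eta\ee$, with $u<1$ and $\eta>0$ small. We move from $z$ to $z+\delta(x'-x)$ in three steps: up to $z+\delta\ee$, down to $z+\delta\beta$, and then along $\delta\tau\Delta^{\rm edge}$. Apply \eqref{order} to the first two steps and Lemma~\ref{incr} to the third. This shows that $f(z)$ is Lipschitz in $u$. If $z$ is regular, it also shows, by Corollary~\ref{srs}, that
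\[
f(z+\delta(x'-x))=f(z)+\delta\,\ell_{r(z)}(x'-x)+o(\delta)\,.
\]
The set of $(u,\eta)$ for which this expansion holds is Borel, and for each $u$ it omits only countably many $\eta$. By Fubini's theorem, (S2) holds between $x+\eta\ee$ and $x'+\eta\ee$ for almost every $\eta$. Let $\eta\downarrow0$.

For general endpoints, approximate them from above using Lemma~\ref{channels}(iv). By Lemma~\ref{channels}(iii) and (S1), the values of $r$ converge at each point of the segment. Dominated convergence gives (S2).

\subsection{Removing the concentration assumption: proof of Proposition~\ref{limit}}
Work along a subsequence on which $(f_N^\omega(x))_{x\in X_0}$ converges in law. Let $f\in\R^{X_0}$ belong to the support of the limit. Enumerate $X_0$, and consider the event that $|f_N^\omega-f|<1/l$ at its first $l$ points. For fixed $l$, its probability is bounded below for large $N$.

Let $l$ grow slowly enough with $N$. By Corollary~\ref{equi}, we obtain events $B_N$, determined by $\omega$, with the following properties. We have $\ln\PP(B_N)=o(N)$. Conditionally on $B_N$, the type tends to $p$, and $\iota_N(x)\to f(x)$ in $L^1$ for every $x\in X_0$.

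Now consider the system conditioned on $B_N$. The law of $D_x$ given $\omega$ is unchanged. The posterior probability of $\bs$ is divided by $\PP(B_N\mid Y,D_x)$, and Jensen's inequality gives
\[
0\le\E\big[-\ln\PP(B_N\mid Y,D_x)\,\big|\,B_N\big]\le-\ln\PP(B_N)=o(N)\,.
\]
So the conditioned systems satisfy \eqref{conc} on $X_0$. By Corollary~\ref{equi} applied to them, $f$ extends continuously to $X$ and \eqref{conc} holds everywhere. Section~\ref{sec:leq} shows that $f$ is a solution.

If $k=1$, correct the types of the conditioned systems. This gives experiments whose transforms converge to $f(0,\cdot)$, uniformly by equicontinuity. Hence $f(0,\cdot)\in\cT$.\qed

\section{Solving the limit equation: proof of Theorems~\ref{main}--\ref{general}}\label{sec:eq}

Until Section~\ref{sec:end}, $f$ is any solution and $r$ is its gradient. Note that \eqref{onesided} follows from (S1) and (S2). For $U,U'\in\cW^k$ put
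\[
\Gamma_j(U,U'):=\bigotimes_{l<j}U_l'\otimes\bigotimes_{l>j}U_l\,.
\]
Changing one coordinate at a time gives the first of the two identities
\begin{equation}\label{secant}
\Lambda(U')-\Lambda(U)=\la U'-U,\Gamma(U,U')\ra\,,\qquad\la U,\Gamma(U)\ra=k\Lambda(U)\,,
\end{equation}
and the second is immediate from the definitions.

\subsection{Exchanging edges for scalar channels}
Suppose that we remove edges, and observe their endpoints through channels that are better than the information those edges transmitted. The next lemma says that all spins then become better known.

\begin{lemma}[Exchange]\label{exchange}
Let $w\in\bot+\cL^k$, and let $y_u:=(t-u,\mu+uw)$, $0\le u\le\delta$, be a segment in $X^\circ$.
\begin{enumerate}
\item[(a)] If $w=\bot$, then $r(y_\delta)\preceq r(y_0)$.
\item[(b)] Suppose that $r(y_u+\eta\ee)\preceq U$ for all $u$, for some $\eta>0$ and some $U\in\cW^k$ with $\Gamma(U)\preceq w$. Then $r(y_\delta)\succeq r(y_0)$. This always applies when $w=\top$.
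\end{enumerate}
\end{lemma}

\begin{proof}
We first show that, for $x,x+\beta\in X^\circ$,
\begin{equation}\label{dual}
\la r(x+\beta)-r(x),\alpha\ra\ge0\qquad\text{if }\beta\in(\cL^*)^k\text{ and }\alpha\in\cL_+^k\,.
\end{equation}
After scaling, $\alpha=V'-V$ with $V\preceq V'$ in $\cW^k$. For small $s>0$, let $z:=x+s(V-\bot)$ and $z':=x+s(V'-\bot)$. By (S2) and (S1),
\[
f(z'+\beta)-f(z')-f(z+\beta)+f(z)=\int_0^1\la r(z'+u\beta)-r(z+u\beta),\beta\ra\,du\ge0\,.
\]
Divide by $s$, let $s\downarrow0$ and use \eqref{onesided}. This gives \eqref{dual}.

Now take $V,V'\in\cW^k$ with $V'-V\in(\cL^*)^k$. Put $z_u:=y_u+s(V-\bot)$ and $z_u':=y_u+s(V'-\bot)$, and let $R_u:=r(z_u)$ and $R_u':=r(z_u')$. By (S2) and \eqref{secant},
\[
f(z'_\delta)-f(z_\delta)-f(z_0')+f(z_0)=\int_0^\delta\big\la R_u'-R_u,\ w-\Gamma(R_u,R_u')\big\ra\,du\,.
\]
In case (b), for $s\le\eta$ we have $R_u,R_u'\preceq U$. Hence $w-\Gamma(R_u,R_u')\in\cL_+^k$, and the integrand is nonnegative by \eqref{dual}. Dividing by $s$ and letting $s\downarrow0$ gives $\la r(y_\delta)-r(y_0),V'-V\ra\ge0$. Lemma~\ref{channels}(ii) concludes. In case (a) we have $\Gamma(R_u,R_u')-w\in\cL_+^k$, and the signs are reversed.
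\end{proof}

We record two consequences. Combining the cases $w=\bot$ and $w=\top$ with (S1) gives
\begin{equation}\label{sandwich}
r(x-\delta\ee)\preceq r(t-\delta,\mu+\delta w)\preceq r(x+\delta\ee)\qquad\text{for all }w\in\cW^k\,,
\end{equation}
each inequality holding when its two points are in $X^\circ$. Next, if $x_n\to x$ and the atoms of the $x_n$ at $p$ are bounded below, then
\begin{equation}\label{usc}
\text{every limit point of }r(x_n)\text{ is }\preceq r(x)\,.
\end{equation}
Indeed, Lemma~\ref{exchange} gives $r(x_n)\preceq r(t,\mu_n')$, where $\mu_n'=\mu_n+(t_n-t)\top$ if $t_n\ge t$ and $\mu_n'=\mu_n-(t-t_n)\bot$ otherwise. Since $\mu_n'\to\mu$, Lemma~\ref{channels}(iii) and (S1) apply.

\subsection{A comparison principle}
Call a bounded upper semicontinuous function $G:X\to\R$ a \emph{subsolution} if, for every $x=(t,\mu)\in X^\circ$ with $t>0$, there is $U\in\cW^k$ such that
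\begin{equation}\label{sub}
\limsup_{\delta\downarrow0}\frac{G(t-\delta,\mu+\delta w)-G(x)}{\delta}\ge\la U,w\ra-\Lambda(U)\qquad\text{for all }w\in\cW^k\,.
\end{equation}

\begin{proposition}[Comparison]\label{comp}
Every solution is a subsolution. If $G$ is a subsolution and $f$ is a solution, then
\[
G-f\le\sup_{\mu\in\cW^k}\big(G(0,\mu)-f(0,\mu)\big)\qquad\text{on }X^\circ\,.
\]
\end{proposition}

\begin{proof}
For the first claim take $U=r(x)$. By Lemma~\ref{exchange} and \eqref{sandwich}, $U\preceq r(t-\delta,\mu+\delta\top)\preceq r(x+\delta\ee)$. Therefore
\begin{align*}
f(t-\delta,\mu+\delta\top)&=f(x)-\delta\Lambda(U)+o(\delta)\,,\\
f(t-\delta,\mu+\delta w)-f(t-\delta,\mu+\delta\top)&\ge\delta\la r(x+\delta\ee),w-\top\ra=\delta\la U,w\ra+o(\delta)\,,
\end{align*}
and \eqref{sub} follows.

For the second claim, fix $0<b<c$ and $\gamma>0$. Let $X_c$ be the compact set of points with $\mu_j(\{p\})\ge c$ for all $j$. Let $\eta$ be uniform on $[0,b]$, and put $\bar f(x):=\E_\eta f(x+\eta\ee)$. Suppose that $G-\bar f-\gamma t$ attains its maximum over $X_c$ at a point $x$ with $t>0$. Write $R(\eta):=r(x+\eta\ee)$ and $\bar R:=\E_\eta R(\eta)$.

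We claim that
\begin{equation}\label{cheb}
\E_\eta\Lambda(R(\eta))\ge\Lambda(\bar R)\,.
\end{equation}
We have $\Lambda(R)=\la R_j,\Gamma_j(R)\ra$, and both arguments increase with $\eta$. If $\eta'$ is an independent copy of $\eta$, Lemma~\ref{channels}(i) gives
\[
\big\la R_j(\eta)-R_j(\eta'),\ \Gamma_j(R(\eta))-\Gamma_j(R(\eta'))\big\ra\ge0\,.
\]
Taking expectations shows that replacing $R_j$ by its mean does not increase $\E_\eta\Lambda(R)$. Doing so for each $j$ in turn proves \eqref{cheb}.

Let $w\in\cW^k$. By \eqref{sandwich}, $r(t-\delta,\mu+\eta\ee+\delta w)\to R(\eta)$ as $\delta\downarrow0$, for all but countably many $\eta$. So (S2) and \eqref{cheb} give
\[
\lim_{\delta\downarrow0}\frac{\bar f(t-\delta,\mu+\delta w)-\bar f(x)}{\delta}=\la\bar R,w\ra-\E_\eta\Lambda(R(\eta))\le\la\bar R,w\ra-\Lambda(\bar R)\,.
\]
Take $U$ from \eqref{sub} and choose $w=\Gamma(U,\bar R)$. By \eqref{secant}, the right-hand side then equals $\la U,w\ra-\Lambda(U)$. Thus $G-\bar f-\gamma t$ is strictly larger at $(t-\delta,\mu+\delta w)\in X_c$ than at $x$, for some $\delta>0$. This is a contradiction.

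The maximum is therefore attained at $t=0$. Let $\gamma$ and $b$ tend to $0$, and then let $c\to0$.
\end{proof}

\subsection{The best fixed point}
Fix experiments $A_1,\dots,A_k$. For $V\in\cW^k$, put $F(V):=\sum_jh_{A_j}(V_j)$ and $\cE(V):=(\cE_{A_j}(V_j))_{j\le k}$. For $x=(t,\mu)\in X$ define
\begin{gather*}
T_x(U):=\cE(\mu+t\Gamma(U))\,,\qquad\Psi_x(U):=F(\mu+t\Gamma(U))-t(k-1)\Lambda(U)\,,\\
g(x):=\max\{\Psi_x(U):T_x(U)=U\}\,.
\end{gather*}
Thus $g(0,\cdot)=F$ and $g(1,0)=\RS(A_1,\dots,A_k)$. If $U$ and $U'$ are comparable, then \eqref{secant} and Lemma~\ref{channels}(i) give
\begin{equation}\label{improve}
\la U',\Gamma(U')-\Gamma(U)\ra-(k-1)\big(\Lambda(U')-\Lambda(U)\big)=\la U'-U,\Gamma(U,U')-\Gamma(U)\ra\ge0\,.
\end{equation}

Suppose that $U$ is comparable with $T_x(U)$. The iterates of $U$ under $T_x$ are then monotone, so they converge to a fixed point. By \eqref{tangent} and \eqref{improve}, $\Psi_x$ does not decrease along them. Hence
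\begin{equation}\label{iter}
g(x)\ge\Psi_x(U)\qquad\text{whenever }U\text{ is comparable with }T_x(U)\,.
\end{equation}
Starting from $U=\bot$ shows that fixed points exist. Since $T$ and $\Psi$ are jointly continuous, the maximum is attained and $g$ is upper semicontinuous.

\begin{lemma}\label{gsub}
The function $g$ satisfies \eqref{sub} at every $x\in X$ with $t>0$.
\end{lemma}

\begin{proof}
Let $x_\delta:=(t-\delta,\mu+\delta\top)$. Any maximiser $U$ at $x$ satisfies $U\preceq T_{x_\delta}(U)$. By \eqref{iter}, \eqref{tangent} and \eqref{secant},
\begin{equation}\label{up}
g(x_\delta)\ge g(x)+\delta\la U,\top-\Gamma(U)\ra+\delta(k-1)\Lambda(U)=g(x)-\delta\Lambda(U)\,.
\end{equation}
Let $U^\delta$ be a maximiser at $x_\delta$, and choose a sequence $\delta\downarrow0$ along which $U^\delta$ converges. The limit is a fixed point at $x$, and by \eqref{up} it is a maximiser. Take it as $U$.

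For $w\in\cW^k$, the point $x':=(t-\delta,\mu+\delta w)$ satisfies $T_{x'}(U^\delta)\preceq U^\delta$. So \eqref{iter}, \eqref{tangent} and \eqref{up} give
\[
g(x')\ge g(x_\delta)+\delta\la U^\delta,w-\top\ra\ge g(x)+\delta\big(\la U^\delta,w\ra-\Lambda(U)\big)\,.\qedhere
\]
\end{proof}

For the opposite bound we follow a fixed point from time $t$ back to time $0$.

\begin{lemma}\label{upper}
If $f$ is a solution with $f(0,\cdot)=F$, then $f\le g$ on $X^\circ$.
\end{lemma}

\begin{proof}
By \eqref{onesided}, Lemma~\ref{grad} and Lemma~\ref{channels}(ii), we have $r(0,\cdot)=\cE$ wherever $r(0,\cdot)$ is defined. Fix $x=(t,\mu)\in X^\circ$ and $0<\gamma<\min_j\mu_j(\{p\})$. For $u\in[0,t]$ and $U\in\cW^k$ put
\[
w(U):=\Gamma(U)+\gamma\ee\,,\qquad z(u,U):=\big(u,\ \mu+(t-u)w(U)\big)\,.
\]
These points lie in $X^\circ$, and their atoms at $p$ are bounded below. With $K:=1+k\ln q$, let $\mathcal S$ be the set of pairs $(u,U)$ such that
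\[
U\preceq r(z(u,U))\qquad\text{and}\qquad f(z(u,U))-(t-u)(k-1)\Lambda(U)\ge f(x)-K\gamma(t-u)\,.
\]
This set contains $(t,\bot)$, and it is compact by \eqref{usc}. Choose $(u,U)\in\mathcal S$ with $u$ minimal and, for this $u$, with $\sum_jS(U_j)$ minimal. Write $y:=z(u,U)$.

First, $r(y)=U$. Indeed, let $U':=r(y)\succeq U$. By (S1), $U'\preceq r(z(u,U'))$. By (S1) and (S2),
\[
f(z(u,U'))\ge f(y)+(t-u)\la U',\Gamma(U')-\Gamma(U)\ra\,.
\]
With \eqref{improve}, this shows that $(u,U')\in\mathcal S$. Minimality forces $U'=U$.

Second, $u=0$. Suppose that $u>0$. By (S1) and Lemma~\ref{channels}(iii), there is $\eta>0$ such that $U^+:=r(y+2\eta\ee)$ satisfies $\Gamma(U^+)\preceq w(U)$. For all small $\delta\geq0$, \eqref{sandwich} gives
\[
r\big(z(u-\delta,U)+\eta\ee\big)\preceq r\big(y+(\eta+\gamma\delta+\delta)\ee\big)\preceq U^+\,.
\]
So Lemma~\ref{exchange}(b) applies with $w=w(U)$. Together with \eqref{sandwich}, it yields
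\[
U\preceq r(z(u-\delta,U))\preceq r\big(y+(\gamma\delta+\delta)\ee\big)\,.
\]
The right-hand side tends to $U$ as $\delta\downarrow0$. Hence (S2) and \eqref{secant} give
\[
f(z(u-\delta,U))-f(y)=\delta\Big((k-1)\Lambda(U)-\gamma\sum_jS(U_j)\Big)+o(\delta)\,.
\]
Since $\sum_jS(U_j)<K$, we get $(u-\delta,U)\in\mathcal S$ for small $\delta>0$, a contradiction.

Thus $U=\cE(\mu+t\gamma\ee+t\Gamma(U))$, and $f(x)\le g(x+t\gamma\ee)+K\gamma$. Let $\gamma\downarrow0$ and use the upper semicontinuity of $g$.
\end{proof}

\subsection{End of the proofs}\label{sec:end}

\begin{proposition}\label{value}
For any experiments $A_1,\dots,A_k$, there is a solution $f_A$ with $f_A(0,\cdot)=F$. Moreover, every solution $f$ satisfies
\[
|f(1,0)-\RS(A_1,\dots,A_k)|\le\|f(0,\cdot)-F\|_\infty\,.
\]
\end{proposition}

\begin{proof}
Let $N$ run over the common multiples of the sizes of the $A_j$. Form the $j$th copy by concatenating independent samples of $A_j$, independently over $j$, and correct all the types to a common one. By the law of large numbers, $\iota_N(0,\mu)\to F(\mu)$ in $L^1$ for every $\mu$. Proposition~\ref{limit} provides $f_A$.

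By Proposition~\ref{comp} and Lemmas~\ref{gsub} and~\ref{upper}, $f_A=g$ on $X^\circ$. In particular, $g(1-\delta,\delta\bot)\to f_A(1,0)$ as $\delta\downarrow0$. This limit is at most $g(1,0)$ by upper semicontinuity, and at least $g(1,0)$ by Lemma~\ref{gsub} with $w=\bot$. Hence $f_A(1,0)=\RS(A_1,\dots,A_k)$.

Finally, apply Proposition~\ref{comp} to $f$ and $f_A$ in both orders, and use their continuity at $(1,0)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{stab}]
Apply Proposition~\ref{value} to $f=f_{A'}$, for which $f(1,0)=\RS(A_1',\dots,A_k')$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{general} and~\ref{main}]
Apply Proposition~\ref{limit} with $k=1$ to $A_j^N$. Restrict $f_N^\omega$ and the elements of $\cT$ to the points of $X_0$ with $t=0$, and use a metric for the product topology. By tightness, the distance from $f^\omega_N$ to $\cT$ tends to $0$ in probability. Let $\mathbf h_j^N$ be the first element of a fixed dense sequence in $\cT$ that achieves this distance up to $1/N$. By Corollary~\ref{equi} and uniform integrability, \eqref{randomh} holds on a dense set of $V$. By Corollary~\ref{equi} and the equicontinuity of $\cT$, it holds for all $V$.

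Now take any $\mathbf h_j^N$ satisfying \eqref{randomh}. Consider the system with $\bs=(\sigma^{(j)})_{j\le k}$ and $Y=(Y_j)_{j\le k}$. Given $\omega$, the tuples $(i,\pi_2^{-1}(i),\dots,\pi_k^{-1}(i))$, $i\le N$, form a uniform partition into edges, and they determine the permutations. Hence we may take $\iota_N(1,0)=\iota_N^*$.

The pairs $(\sigma^{(j)},Y_j)$ are independent given the type, whose entropy is $O(\ln N)$. So by \eqref{L1},
\[
\iota_N(0,\mu)=\sum_{j\le k}\iota_{A_j^N}(\mu_j)+o(1)=\sum_{j\le k}\mathbf h_j^N(\mu_j)+o(1)\qquad\text{in }L^1\,.
\]
Take any subsequence along which $(f_N^\omega|_{X_0},\mathbf h_1^N,\dots,\mathbf h_k^N)$ converges in law, with limit $(f,\mathbf h_1,\dots,\mathbf h_k)$. Almost surely, $f$ is a solution and $f(0,\mu)=\sum_j\mathbf h_j(\mu_j)$. Approximating each $\mathbf h_j$ by transforms in Proposition~\ref{value} gives $f(1,0)=\RS(\mathbf h_1,\dots,\mathbf h_k)$.

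Therefore $\iota_N^*-\RS(\mathbf h_1^N,\dots,\mathbf h_k^N)\to0$ in probability, and in $L^1$ by uniform integrability. This proves Theorem~\ref{general}. Under \eqref{SA} we may take $\mathbf h_j^N=h_{A_j^N}$, which gives Theorem~\ref{main}.
\end{proof}

\section{Limits of the multioverlaps: proof of Theorem~\ref{multi}}\label{sec:multi}

\subsection{The transform of the joint problem}
Include in $Y_1$ an observation of every spin through $W\in\cW$. Condition \eqref{SA} is preserved. The transform and the extrinsic map of the first data set become
\[
V\mapsto h_{A^N_1}(W\otimes V)\qquad\text{and}\qquad V\mapsto W\otimes\cE_{A^N_1}(W\otimes V)\,.
\]
Since $h_{A_W}=\la\cdot,W\ra$ and $\cE_{A_W}\equiv W$, substitution in \eqref{RS} shows that the new replica symmetric value is $\RS(A_1^N,\dots,A_k^N,A_W)$. By Theorem~\ref{stab}, this converges to a limit $h(W)$. By Theorem~\ref{main}, the experiment $A^N:=(\sigma^*,\cY)$ satisfies $\iota_{A^N}(W)\to h(W)$ in $L^1$.

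We apply Section~\ref{sec:srs} to $A^N$, with one copy and $t=0$. Only the directions $\Delta^{1,V}$ will be used, so \eqref{conc} is needed only at $t=0$, where $f=h$.

By \eqref{order}, the function $\lambda\mapsto h(W_\lambda)$ is convex, with subgradient $\la\rho(W_\lambda),W_*-\bot\ra$. Fix $\lambda\in(0,1)$ at which it is differentiable; this excludes countably many values. Since $W_*-\bot\succeq c_*\ee$, as $\delta\downarrow0$ we have
\[
0\le c_*\big[S(\rho(W_{\lambda-\delta}))-S(\rho(W_{\lambda+\delta}))\big]\le\la\rho(W_{\lambda+\delta})-\rho(W_{\lambda-\delta}),W_*-\bot\ra\to0\,.
\]
The channels $W_\lambda\pm c_*\delta\ee$ lie between $W_{\lambda-\delta}$ and $W_{\lambda+\delta}$. So $W_\lambda$ is regular. By \eqref{onesided}, $\rho_\lambda:=\rho(W_\lambda)$ is determined by $h$, and hence does not depend on the ultrafilter. Set
\[
\zeta_\lambda:=\rho_\lambda\otimes W_\lambda\,.
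\]

\subsection{Convergence of the multioverlaps}
Use Corollary~\ref{srs}, and \eqref{pin} without $\Pi$ as $\delta\downarrow0$. They show that the joint posterior of two uniform free spins converges in law to $m\times m'$, where $m$ and $m'$ are independent with law $\rho_\lambda$. This holds along every ultrafilter, and therefore as $N\to\infty$.

Now take two uniform sites $i$ and $i'$. Deleting their two side observations has the same effect as conditioning on both sites being free. So their joint posterior given the remaining data has the same limit. Restoring the two observations acts continuously on the law of the posterior, and replaces $\rho_\lambda$ by $\zeta_\lambda$.

The first two moments of the multioverlap are
\[
\E\prod_{l\le n}\la\psi_l(\sigma_i)\ra_\lambda\qquad\text{and}\qquad\E\prod_{l\le n}\la\psi_l(\sigma_i)\psi_l(\sigma_{i'})\ra_\lambda\,.
\]
They therefore converge to the integral in Theorem~\ref{multi} and to its square, respectively.

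\subsection{Convergence of the maximisers}
Let $\Theta^N:=U_1^N\otimes\dots\otimes U_k^N$, and let $W$ be comparable with $W_\lambda$. The fixed point map of $(A_1^N,\dots,A_k^N,A_W)$ sends $(U_1^N,\dots,U_k^N,W_\lambda)$ to $(U_1^N,\dots,U_k^N,W)$. By \eqref{iter},
\[
\RS(A_1^N,\dots,A_k^N,A_W)\ge\RS(A_1^N,\dots,A_k^N,A_{W_\lambda})+\la\Theta^N,W-W_\lambda\ra\,.
\]
So any limit point $\Theta$ of $\Theta^N$ satisfies $h(W)\ge h(W_\lambda)+\la\Theta,W-W_\lambda\ra$. Taking $W=W_\lambda+\delta(V-\bot)$ and letting $\delta\downarrow0$ gives
\[
\la\rho_\lambda-\Theta,V-\bot\ra\ge0\qquad\text{for all }V\in\cW\,.
\]
Taking $W=W_{\lambda-\delta}$ shows that equality holds for $V=W_*$.

If $V$ has a bounded density with respect to $W_*$, then $W_*$ is a nontrivial convex combination of $V$ and another channel. So equality also holds for $V$. Such channels are dense in $\cW$: the measure $W_*$ has full support, and a small error in the barycentre can be corrected using its atoms at the vertices of $\cP$. By Lemma~\ref{channels}(ii), $\Theta=\rho_\lambda$. Thus $\Theta^N\otimes W_\lambda\to\zeta_\lambda$.\qed

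\section*{Appendix}

\subsection*{Proof of Lemma~\ref{channels}}
(i) Let $V\preceq V'$, and generate the output $Z$ of $V$ from the output $Z'$ of $V'$. For a spin $\sigma$ of law $m$,
\[
\kappa(m,V)-\kappa(m,V')=I(\sigma;Z'\mid Z)=\min_Q\sum_am(a)\,\E\Big[D_{\rm KL}\big(\mathrm{Law}(Z'\mid Z,\sigma=a)\,\big\|\,Q(\cdot\mid Z)\big)\,\Big|\,\sigma=a\Big]\,,
\]
where the minimum is over kernels $Q$. A minimum of linear functions of $m$ is concave, so $V'-V\in\cL^*$.

(ii) Take $v:\Sigma\to\R$ with $\sum_ap(a)v(a)=0$, and write $m(v):=\sum_am(a)v(a)$. Let $\xi$ equal $-1$ with probability $2/3$ and $2$ with probability $1/3$. For small $s$, let $V_s\in\cW$ be the law of $(p(a)(1+s\xi v(a)))_{a\in\Sigma}$. By \eqref{kernel},
\[
\kappa(m,V_s-\bot)=\E\,\phi(1+s\xi m(v))+\text{an affine function of }m\,.
\]
For $n\ge2$, the $n$th derivative of the first term at $s=0$ is $\phi^{(n)}(1)\,\E[\xi^n]\,m(v)^n$, and its coefficient is nonzero. This derivative is a limit in $C^2(\cP)$ of finite differences in $s$.

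By polarisation, the functions $m(v)^n$ and the affine functions span all polynomials on $\cP$. So every strongly convex polynomial $\psi$ is a $C^2$ limit of functions of the form $\kappa(\cdot,\beta_l)$ plus an affine function, with $\beta_l\in\cL$. Then $\beta_l\in\cL^*$ for large $l$. Since $\alpha$ annihilates affine functions, $\int\psi\,d\alpha\ge0$. Such polynomials are uniformly dense among continuous convex functions, so $\alpha\succeq0$. For the last assertion, apply this to $\pm(U-U')$.

(iii) Let $\psi$ be continuous and convex. Subtracting an affine function, we may assume that $\psi\ge0=\psi(p)$. Put $J:=\int\psi\,d\ee=\sum_ap(a)\psi(\delta_a)$, so that $\psi\le J/\min p$. If $m'\ge(1-s)m$ coordinatewise, then convexity gives $\psi(m')\le\psi(m)+sJ/\min p$.

Couple $m_n\sim V_n$ and $m\sim V$ so that $m_n\to m$ almost surely. For fixed $s>0$, the probability that $m_n\ge(1-s)m$ tends to one. Hence
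\[
\int\psi\,d(V_n-V)\le(s+o(1))\,J/\min p\,,
\]
where $o(1)$ does not depend on $\psi$. Take $s<\gamma\min p$.

(iv) Triangulate $\cP$ finely, with $p$ as a vertex. Spread each point over the vertices of its simplex according to its barycentric coordinates.\qed

\subsection*{Proof of Lemma~\ref{grad}}
Give each site its own channel $V_i$. By the chain rule,
\[
H(\sigma\mid Y,Z)=H(\sigma_i\mid Y,Z)+H\big(\sigma\mid\sigma_i,Y,(Z_l)_{l\ne i}\big)\,.
\]
The last term does not depend on $V_i$. The first equals $\la\cE_i,V_i\ra$, where $\cE_i$ is the law of the extrinsic posterior at site $i$ and does not depend on $V_i$. So the entropy is affine in each $V_i$, and differentiating along the diagonal gives the integral formula. In particular, $|h_A(V')-h_A(V)|\le\sup_m|\kappa(m,V'-V)|$, which gives equicontinuity.

Monotonicity of $\cE_A$ follows from Blackwell's theorem and Jensen's inequality. With Lemma~\ref{channels}(i), it gives \eqref{tangent}.

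For continuity, put
\[
z(a):=\sum_{\tau:\,\tau_i=a}\PP(\sigma=\tau\mid Y)\prod_{l\ne i}\frac{m_l(\tau_l)}{p(\tau_l)}\,,\qquad|z|:=\sum_az(a)\,.
\]
For continuous $\psi$ we have $\int\psi\,d\cE_i=\E\int|z|\,\psi(z/|z|)\prod_{l\ne i}V(dm_l)$. The integrand, set to $0$ when $z=0$, is bounded and continuous in $(m_l)_{l\neq i}$.\qed

\end{document}
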